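# Complete Identification With Individual Study Arms as Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Shpitser (2020) showed that their algorithm aID is complete for identifying causal effects from ancestral margins of interventional distributions. That result treats each experiment as available at every treatment level. Real studies run only some arms, and often assign treatment by a rule. We take the individual arm as the unit of input. We give an algorithm that is complete, on every graph, for any collection of static arms together with a large class of dynamic regimes and edge interventions. Completeness holds for conditional as well as marginal effects, under positivity, and for every prescribed choice of finite state spaces. When the algorithm fails, identification fails at almost every model. A second algorithm is complete for marginal effects under unrestricted treatment rules whenever districts are bidirected cliques. Deciding identification is coNP-complete for static arms, and with unrestricted rules it is $\forall\mathbb R$-complete on one fixed graph.

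## 1 Introduction

Questions about cause and effect are usually posed in terms of $p(\mathbf Y(\mathbf a))$, the distribution that outcomes $\mathbf Y$ would have if treatments $\mathbf A$ were set to $\mathbf a$. Identification theory asks whether a causal model and the available data determine this distribution. For example, if covariates $\mathbf L$ account for all confounding, then $p(Y(a))=\sum_{\mathbf l}p(Y\mid a,\mathbf l)p(\mathbf l)$.

For observational data, the ID algorithm answers the question completely (Tian and Pearl, 2002; Shpitser and Pearl, 2006a; Huang and Valtorta, 2006). Bareinboim and Pearl (2012) and Lee et al. (2019) added experimental inputs. Kivva et al. (2022) observed that the latter completeness proof uses models that violate positivity, and gave one that does not. Conditional and counterfactual queries were treated by Kivva et al. (2023) and Correa et al. (2021), and counterfactual inputs by Raghavan and Bareinboim (2026). Lee and Shpitser (2020) allowed an experiment to record only an ancestral set of variables, and proved aID complete for such inputs. For non-ancestral margins there are sound methods (Lee and Bareinboim, 2020; Tikka et al., 2021), but do-calculus is incomplete (Kivva et al., 2026).

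The criterion of aID never inspects the levels at which an experiment was run, so it presupposes that all needed levels are available. This excludes single-arm trials, incomplete factorial designs, and cohorts treated under a protocol. Particular levels have been considered in the *query* (Chen and Darwiche, 2025), but we know of no complete criterion that combines particular levels of several inputs.

In this paper we remove this assumption. Theorem 1 gives a complete criterion for individual arms. The completeness of aID is its special case in which all arms are static, all levels are supplied, and the query is unconditional. Theorem 2 handles arbitrary treatment rules on a restricted class of graphs. Theorem 3 gives the complexity of the problem, and shows that it becomes hard even on a fixed graph when neither restriction holds.

### 1.1 Motivating Example

Let $A$ be a counselling programme, $W_1$ and $W_2$ binary indicators of taking two drugs, and $Y$ a health outcome. The graph has edges

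$$A\to W_1\to W_2\to Y,\qquad W_1\to Y,\qquad W_1\leftrightarrow W_2\leftrightarrow A\leftrightarrow Y .$$

We want $p(Y(a))$. Four single-arm studies report

$$p_0=p(\{W_1,W_2\}(a)),\qquad p_1=p(\{W_2,Y\}(w_1{=}1)),$$
$$p_2=p(\{A,W_1,Y\}(w_2{=}1)),\qquad p_3=p(Y(w_1{=}0,w_2{=}0)).$$

No study identifies the whole kernel $p(Y(w_1,w_2))$, and aID takes each kernel from a single input. However, every entry of the kernel is identified by some study, and

$$p(Y(a){=}y)=\sum_{w_2}p_0(1,w_2)p_1(y\mid w_2)+p_0(0,1)\sum_{a'}p_2(a')p_2(y\mid a',W_1{=}0)+p_0(0,0)p_3(y).$$

The last study could be replaced by one that follows the rule $W_2:=W_1$ and records $A,W_1,Y$. If it is simply dropped, our results show that the effect is not identified, even with the observational distribution added.

Section 2 contains preliminaries, Section 3 the algorithms, and Section 4 the completeness and complexity results. Section 5 concludes. Proofs are in the Appendix.

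## 2 Graphs and Causal Models

Fix a DAG on observed variables $\mathbf V$ and hidden variables $\mathbf H$. Let $\mathcal G$ be its latent projection, an acyclic directed mixed graph (ADMG) on $\mathbf V$. Parents $\operatorname{pa}$ and children $\operatorname{ch}$ refer to $\mathcal G$, and $\operatorname{pa}(\mathbf D)=\bigcup_{V\in\mathbf D}\operatorname{pa}(V)$. We write $\mathcal G_{\mathbf T}$ for an induced subgraph and $\mathcal D(\mathcal G_{\mathbf T})$ for its *districts*, the components under bidirected edges.

Each $V\in\mathbf V$ has a prescribed finite state space $\mathfrak X_V$ with at least two elements. Hidden state spaces are unrestricted. A *model* is a system of structural equations on the DAG with independent errors.

Substituting away the hidden variables in the equation for $V$ gives counterfactuals $V(\mathbf z)$, for $\mathbf z\in\mathfrak X_{\operatorname{pa}(V)}$. We call these the *primitives* of $V$. Their vector is the response variable $R_V$ of Balke and Pearl (1994), and $\mathbf R=(R_V)_{V\in\mathbf V}$. Two response variables share an error term only if a bidirected edge joins their vertices. Hence, for every $\mathbf T\subseteq\mathbf V$,

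$$\text{the vectors }\mathbf R_{\mathbf D},\ \mathbf D\in\mathcal D(\mathcal G_{\mathbf T}),\text{ are mutually independent.}\tag{1}$$

A *cell* $\tau$ is a conjunction of equations $V(\mathbf z)=v$ on distinct primitives. Its probability is a counterfactual factor in the sense of Correa et al. (2021). The *domain* of $\tau$ is its set of primitives, and its *support* is the set $\mathbf T$ of their vertices. The *components* of $\tau$ are its restrictions to the districts of $\mathcal G_{\mathbf T}$. A cell with exactly one component is *connected*. By (1), $p(\tau)$ is the product of the probabilities of the components.

### 2.1 Arms and Their Nested Factorization

**Definition 1 (Arm).** An *arm* $\alpha$ consists of a recorded set $\mathbf S\subseteq\mathbf V$ and, for each $V\in\mathbf S$, a set $\mathbf N_V\subseteq\mathbf S$ and a map $\pi_V:\mathfrak X_{\mathbf N_V}\to\mathfrak X_{\operatorname{pa}(V)}$. Its graph $\mathcal G^\alpha$ has vertex set $\mathbf S$, the bidirected edges of $\mathcal G_{\mathbf S}$, and an edge $W\to V$ for each $W\in\mathbf N_V$. This graph must be acyclic. The arm reports the distribution of $\mathbf S^\alpha$, defined recursively by
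$$V^\alpha=V(\pi_V(\mathbf N_V^\alpha)).$$

Thus $\pi_V$ specifies the parent values that $V$ receives. The requirement $\mathbf N_V\subseteq\mathbf S$ is ancestrality. The main examples are as follows.

* A *static* arm is an ancestral margin $p(\mathbf S(\mathbf b))$ at one level $\mathbf b$. Here $\mathbf N_V=\operatorname{pa}(V)\setminus\mathbf B$, and $\pi_V$ fills in the other parents from $\mathbf b$. The graph $\mathcal G^\alpha$ is the random part of the single world intervention graph $\mathcal G(\mathbf S(\mathbf b))$ (Richardson and Robins, 2013). Natural values of treatments may be recorded.
* A *dynamic regime* assigns a treatment as a function of recorded tailoring variables. These variables join $\mathbf N_V$ for each recorded child $V$ of the treatment.
* An *edge intervention* (Shpitser and Tchetgen Tchetgen, 2016) sends different values of a variable to different children.

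We use the terminology of Richardson et al. (2023). A vertex $V\in\mathbf T\subseteq\mathbf S$ is *fixable* in $\mathbf T$ if, in $\mathcal G^\alpha_{\mathbf T}$, its district contains none of its proper descendants. A set is *reachable* if it is obtained from $\mathbf S$ by deleting fixable vertices one at a time. A reachable set forming a single district is *intrinsic*. The family of intrinsic sets is $\mathcal I(\mathcal G^\alpha)$.

Childless vertices are fixable. Every district $\mathbf D$ of a reachable set is intrinsic, because the topologically last vertex outside $\mathbf D$ is always fixable.

For $\mathbf T\subseteq\mathbf S$ and $\mathbf s\in\mathfrak X_{\mathbf S}$, write $\pi_V(\mathbf s)$ for $\pi_V(\mathbf s_{\mathbf N_V})$ and put
$$\tau^\alpha(\mathbf T,\mathbf s)=\{V(\pi_V(\mathbf s))=s_V:V\in\mathbf T\},\qquad q^\alpha_{\mathbf T}(\mathbf s)=p(\tau^\alpha(\mathbf T,\mathbf s)).$$
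By the recursion in Definition 1, $q^\alpha_{\mathbf S}(\mathbf s)=p(\mathbf S^\alpha=\mathbf s)$. The usual fixing operation applies to arms.

**Lemma 1.** If $p(\mathbf S^\alpha)$ is strictly positive, then for every reachable $\mathbf T$, $q^\alpha_{\mathbf T}$ is a rational function of $p(\mathbf S^\alpha)$, obtained by fixing.

## 3 Algorithms for Identification from Individual Arms

The inputs are the distributions reported by arms $\alpha_1,\dots,\alpha_k$, with recorded sets $\mathbf S_1,\dots,\mathbf S_k$. The query is $p(\mathbf Y(\mathbf a)\mid\mathbf C(\mathbf a)=\mathbf c)$, where $\mathbf Y,\mathbf A,\mathbf C$ are disjoint and $\mathbf C$ may be empty.

A model is *positive* if all inputs and $p(\mathbf C(\mathbf a)=\mathbf c)$ are strictly positive. The query is *identified* if any two positive models with the same inputs agree on it.

### 3.1 coverID: Identification by Covering

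Let $\mathbf Y^*$ be the set of ancestors of $\mathbf Y\cup\mathbf C$ in $\mathcal G_{\mathbf V\setminus\mathbf A}$. Delete from $\mathcal G_{\mathbf Y^*}$ the directed edges out of $\mathbf C$, and let $\mathbf Y^\dagger$ be the union of the connected components that meet $\mathbf Y$. This is the standard reduction for conditional queries (Shpitser and Pearl, 2006b; Correa et al., 2021). The set $\mathbf Y^\dagger$ is a union of districts of $\mathcal G_{\mathbf Y^*}$, and it equals $\mathbf Y^*$ when $\mathbf C=\emptyset$.

Call $\mathbf x\in\mathfrak X_{\mathbf Y^*\cup\mathbf A}$ *admissible* if it extends $\mathbf a$ and $\mathbf c$. For $\mathbf D\subseteq\mathbf Y^*$, put
$$\tau(\mathbf D,\mathbf x)=\{V(\mathbf x_{\operatorname{pa}(V)})=x_V:V\in\mathbf D\}.$$
Its probability is one entry of the kernel $p(\mathbf D\mid\operatorname{do}(\operatorname{pa}(\mathbf D)\setminus\mathbf D))$.

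**Definition 2 (Covering).** A cell is *covered* if it equals $\tau^{\alpha_i}(\mathbf D,\mathbf s)$ for some $i$, some $\mathbf D\in\mathcal I(\mathcal G^{\alpha_i})$ and some $\mathbf s\in\mathfrak X_{\mathbf S_i}$.

The algorithm **coverID** succeeds if $\tau(\mathbf D,\mathbf x)$ is covered for every $\mathbf D\in\mathcal D(\mathcal G_{\mathbf Y^\dagger})$ and every admissible $\mathbf x$. The covering arm may depend on $\mathbf x$.

**Lemma 2.** If coverID succeeds, the query is identified. As a function of $\mathbf y$, it is proportional to
$$\sum_{\mathbf x_{\mathbf Y^\dagger\setminus(\mathbf Y\cup\mathbf C)}}\ \prod_{\mathbf D\in\mathcal D(\mathcal G_{\mathbf Y^\dagger})}p(\tau(\mathbf D,\mathbf x)),\tag{2}$$
where $\mathbf x$ extends $\mathbf y,\mathbf a,\mathbf c$ and each factor is computed by fixing in an arm that covers it.

This algorithm will be complete for the following arms.

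**Definition 3 (Locality).** An arm is *local* if the following hold whenever $W\in\mathbf N_V$ lies in the same district of $\mathcal G_{\mathbf S}$ as $V$.

* **(L1)** $W\in\operatorname{pa}(V)$, and $\pi_V(\mathbf s)_W=s_W$ for all $\mathbf s$.
* **(L2)** For each $\mathbf s$, the values $\pi_U(\mathbf s)_W$, for $U\in\operatorname{ch}(W)\cap\mathbf S$, do not exhaust $\mathfrak X_W$.

Every static arm is local. A dynamic regime is local if each tailoring variable is untreated and, for each recorded child $V$ of the treatment, is either a parent of $V$ or outside its district. An edge intervention is local if no variable sends all of its states at once. Appendix D shows that coverID is incomplete if either condition is dropped.

### 3.2 spanID: Identification with Arbitrary Treatment Rules

With non-local rules, a query may be obtained by adding and subtracting cells from different arms. Let $\Delta_1,\dots,\Delta_m$ be the districts of $\mathcal G$, and let $L_j$ be the space of real functions of $\mathbf R_{\Delta_j}$. Let $K_j\subseteq L_j$ be spanned by the constant $1$ and the indicators of all cells $\tau^{\alpha_i}(\mathbf S_i\cap\Delta_j,\mathbf s)$.

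For $\mathbf C=\emptyset$, the algorithm **spanID** succeeds if, for every $\mathbf y$,
$$\mathbb 1\{\mathbf Y(\mathbf a)=\mathbf y\}\in K_1\otimes\dots\otimes K_m .\tag{3}$$
Testing (3) means solving a linear system whose coefficients do not depend on the data.

**Lemma 3.** If spanID succeeds, then $p(\mathbf Y(\mathbf a))$ is identified.

## 4 Completeness

We prove a strong form of non-identification. When the hidden state spaces are finite, a model is specified by the law of the response function of each variable in $\mathbf V\cup\mathbf H$. Models then form a product of simplices. Call the query *generically unidentified* if, for all sufficiently large finite hidden state spaces, Lebesgue almost every model has the same inputs as some positive model with a different value of the query.

The proof uses one system of free coordinates for all arms and queries together. It extends the Möbius parameterizations that Drton and Richardson (2008) and Evans and Richardson (2019) gave for a single distribution.

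**Definition 4 (Reduced cell).** Order each $\mathfrak X_V$. Let $J$ be a domain with support $\mathbf T$, and let $W\in\mathbf T$. A state $w$ of $W$ is *used* in $J$ if $J$ contains some $V(\mathbf z)$ with $W\in\operatorname{pa}(V)$, $z_W=w$, and $V,W$ in the same district of $\mathcal G_{\mathbf T}$. Let $r_J(W)$ be the least unused state, or the least state if all are used. A cell with domain $J$ is *reduced* if it contains no equation of the form $W(\mathbf z)=r_J(W)$.

A cell is reduced exactly when its components are. Our coordinates are the probabilities $\theta_\sigma=p(\sigma)$ of the connected reduced cells $\sigma$.

**Lemma 4.** The indicators of reduced cells, including the empty cell, form a basis of the real functions of $\mathbf R$. The expansion of a cell with domain $J$ involves only domains contained in $J$. If $f=\sum_\tau c_\tau\mathbb 1_\tau$ in this basis, then in every model
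$$\mathbb E f=F_f(\theta):=\sum_\tau c_\tau\prod_{\sigma\text{ a component of }\tau}\theta_\sigma .$$
Distinct cells $\tau$ give distinct square-free monomials.

The next lemma adapts the perturbation of the uniform distribution used by Evans (2018).

**Lemma 5.** There is a nonempty open set of vectors $\theta$, each attained by a model in which $\mathbf R$ has full support. These models can be taken to share finite hidden state spaces.

By Lemma 4, each input probability is a polynomial in $\theta$. Each entry $\psi_{\mathbf y}$ of the query is a rational function of $\theta$.

**Lemma 6.** Suppose all input polynomials are constant along a direction $\delta$, and the derivative of some $\psi_{\mathbf y}$ along $\delta$ is not identically zero. Then two models in which $\mathbf R$ has full support agree on the inputs and disagree on the query. Moreover, the query is generically unidentified.

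It remains to find such a direction. The next two lemmas show that a coordinate direction works.

**Lemma 7.** If all arms are local, then for any ordering of the state spaces, the input polynomials involve only coordinates of covered cells.

**Lemma 8.** If coverID fails, then for some ordering of the state spaces, some $\psi_{\mathbf y}$ has a nonzero partial derivative in the coordinate of an uncovered cell.

Lemmas 2, 6, 7 and 8 together prove our main result.

**Theorem 1 (coverID is complete).** Fix any hidden variable DAG, any finite observed state spaces of size at least two, and any finite set of local arms. Then $p(\mathbf Y(\mathbf a)\mid\mathbf C(\mathbf a)=\mathbf c)$ is identified if and only if coverID succeeds. If coverID fails, the query is generically unidentified.

For static arms, Definition 2 takes the following form.

**Corollary 1.** Let the inputs be ancestral margins $p(\mathbf S_i(\mathbf b_i))$, each at one level $\mathbf b_i$. Then $p(\mathbf Y(\mathbf a))$ is identified if and only if, for every $\mathbf D\in\mathcal D(\mathcal G_{\mathbf Y^*})$ and every admissible $\mathbf x$, there is an $i$ such that

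1. $\mathbf D\in\mathcal I(\mathcal G(\mathbf S_i(\mathbf b_i)))$, and
2. $\mathbf b_i$ agrees with $\mathbf x$ on $\mathbf B_i\cap\operatorname{pa}(\mathbf D)$.

If each experiment is supplied at all levels, condition 2 can always be met, and condition 1 is the criterion of aID. We thus recover Theorem 1 of Lee and Shpitser (2020), now with positive witnesses on any prescribed finite state spaces, including binary ones.

For unrestricted rules we have a second completeness result. It applies, for example, when each district has a hidden parent common to all its members.

**Theorem 2 (spanID is complete).** Suppose any two vertices in the same district of $\mathcal G$ are joined by a bidirected edge. For any finite set of arms, $p(\mathbf Y(\mathbf a))$ is identified if and only if spanID succeeds. If spanID fails, the query is generically unidentified.

Finally we consider the cost of deciding identification. State spaces are given as lists, static arms by their recorded sets and levels, and other arms by tables. The class $\forall\mathbb R\supseteq\mathrm{coNP}$ consists of the problems whose complements reduce to the existential theory of the reals.

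**Theorem 3.**

(a) For static arms, deciding identification is coNP-complete, even with binary variables and no hidden variables.

(b) On a fixed graph, coverID and spanID run in polynomial time.

(c) There is a fixed DAG with five observed variables on which deciding identification of $p(Y(1))$ from arbitrary arms is $\forall\mathbb R$-complete.

Part (a) is similar in spirit to the hardness result of Tikka et al. (2019) for context-specific independence. Part (c) shows that, unless $\mathrm P=\forall\mathbb R$, no algorithm with property (b) is complete for all arms on all graphs.

## 5 Conclusions

We have extended the completeness of aID from whole experiments to individual arms. For local arms, an effect is identified exactly when each required kernel entry can be obtained by fixing in some arm. For arbitrary rules, a linear test is complete when districts are bidirected cliques, and the general problem is $\forall\mathbb R$-hard.

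Our results concern finite observed state spaces and ancestral records. They do not address non-ancestral margins or conditional inputs. Efficient estimation when several arms cover the same cell is a natural next question.

# Appendix

## A Proofs of Soundness

**Proof of Lemma 1.** Drop the superscript $\alpha$. Every $q_{\mathbf T}$ is positive, since $q_{\mathbf T}\ge q_{\mathbf S}$. If $V$ is childless in $\mathcal G^\alpha_{\mathbf T}$, then $s_V$ enters the cell only as the value of the equation for $V$. So $\sum_{s_V}q_{\mathbf T}=q_{\mathbf T\setminus V}$.

Now let $V$ be fixable in $\mathbf T$, with district $\mathbf D$. Let $\mathbf T'$ be $\mathbf T$ without the proper descendants of $V$ in $\mathcal G^\alpha_{\mathbf T}$. Both $q_{\mathbf T'}$ and $q_{\mathbf T'\setminus V}$ are obtained from $q_{\mathbf T}$ by summing out childless vertices in turn. The set $\mathbf D$ is a district of both $\mathbf T$ and $\mathbf T'$, so (1) gives
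$$\frac{q_{\mathbf T}}{q_{\mathbf T\setminus V}}=\frac{q_{\mathbf D}}{q_{\mathbf D\setminus V}}=\frac{q_{\mathbf T'}}{q_{\mathbf T'\setminus V}} .$$
This expresses $q_{\mathbf T\setminus V}$ rationally in $q_{\mathbf T}$. Iterate, starting from $\mathbf T=\mathbf S$. ∎

**Proof of Lemma 2.** The event $E_{\mathbf y}=\{\mathbf Y(\mathbf a)=\mathbf y,\mathbf C(\mathbf a)=\mathbf c\}$ satisfies
$$\mathbb 1_{E_{\mathbf y}}=\sum_{\mathbf x\text{ admissible},\ \mathbf x_{\mathbf Y}=\mathbf y}\mathbb 1_{\tau(\mathbf Y^*,\mathbf x)}.\tag{4}$$
Take expectations and factorize by (1). Apart from $\mathbf a$ and $\mathbf c$, the factors inside $\mathbf Y^\dagger$ depend only on $\mathbf x_{\mathbf Y^\dagger}$, and the others only on $\mathbf x_{\mathbf Y^*\setminus\mathbf Y^\dagger}$. Hence $p(E_{\mathbf y})$ is (2) times a number free of $\mathbf y$, and that number is nonzero in a positive model. Lemma 1 identifies each factor of (2). ∎

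**Proof of Lemma 3.** The set $\mathbf S_i\cap\Delta_j$ is a union of districts of $\mathcal G^{\alpha_i}$, each of which is intrinsic. By Lemma 1 and (1), the expectation of every element of $K_j$ is identified. By (1) again, so is the expectation of every element of $\bigotimes_jK_j$. ∎

## B Proofs of Completeness

**Proof of Lemma 4.** In the indicator of a cell with domain $J$, replace each factor that violates Definition 4 using
$$\mathbb 1\{W(\mathbf z)=r_J(W)\}=1-\sum_{w\ne r_J(W)}\mathbb 1\{W(\mathbf z)=w\}.\tag{5}$$
Multiplying out gives reduced cells with domain $J$ and cells with strictly smaller domains. By induction on $|J|$, every cell is a linear combination of reduced cells with domains inside its own. In particular, reduced cells span all functions of $\mathbf R$.

If primitive $j$ has $n_j$ states, the number of reduced cells is $\sum_J\prod_{j\in J}(n_j-1)=\prod_jn_j$. This is the dimension of the space, so they form a basis. The formula for $\mathbb Ef$ follows from (1). A cell is the conjunction of its components, and these are distinct, which gives the last claim. ∎

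**Proof of Lemma 5.** Let $u$ be the uniform law of $\mathbf R$. Take a connected reduced cell $\sigma$ with domain $J$ and support $\mathbf T_\sigma$. For $V\in\mathbf T_\sigma$, define
$$g_{\sigma,V}=\prod_{(V(\mathbf z)=v)\in\sigma}|\mathfrak X_V|\,\big(\mathbb 1\{V(\mathbf z)=v\}-\mathbb 1\{V(\mathbf z)=r_J(V)\}\big),$$
where the product is over the equations of $\sigma$ at $V$. This function of $R_V$ has mean zero under $u$. Put $g_\sigma=\prod_{V\in\mathbf T_\sigma}g_{\sigma,V}$.

Choose a bidirected spanning tree of $\mathbf T_\sigma$. Give each of its edges a uniform random sign, independently over all edges and all $\sigma$. Let $\xi_{\sigma,V}$ be the product of the signs of this tree at $V$, with the empty product equal to $1$.

Given small reals $\lambda_\sigma$, choose numbers $\lambda_{\sigma,V}$ of modulus $|\lambda_\sigma|^{1/|\mathbf T_\sigma|}$ whose product over $V\in\mathbf T_\sigma$ is $\lambda_\sigma$. Conditionally on the signs, draw the $R_V$ independently, with densities
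$$1+\sum_{\sigma:\,V\in\mathbf T_\sigma}\lambda_{\sigma,V}\,\xi_{\sigma,V}\,g_{\sigma,V}\tag{6}$$
relative to the uniform law. For small $\lambda$ these are strictly positive probability densities.

This law arises from a model on the given DAG. Each bidirected edge has a hidden vertex with directed paths to both endpoints through hidden vertices. Let the error of that vertex generate the signs on the edge. Let every hidden vertex output its error together with the values of its parents. Then $V$ can read $\operatorname{pa}(V)$ and its incident signs, and can use its own error to draw $R_V$ from (6). The hidden state spaces are finite and do not depend on $\lambda$.

Multiply the densities (6) and average over the signs. In a term of the product, suppose a nonempty proper subset of $\mathbf T_\sigma$ selects the summand for $\sigma$. Some edge of the tree for $\sigma$ leaves that subset. Its sign appears exactly once, so the term has mean zero. The density of $\mathbf R$ is therefore
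$$\sum_{\mathcal F}\prod_{\sigma\in\mathcal F}\lambda_\sigma g_\sigma ,$$
where $\mathcal F$ ranges over families of connected reduced cells with pairwise disjoint supports.

So $\theta$ is polynomial in $\lambda$, and at $\lambda=0$ we have $\partial\theta_\tau/\partial\lambda_\sigma=\mathbb E_u[\mathbb 1_\tau g_\sigma]$. This expectation factorizes over primitives. It is zero unless the domain of $\sigma$ is contained in that of $\tau$. For equal domains it is $\mathbb 1\{\sigma=\tau\}$, because $\tau$ is reduced. Ordered by domain size, the Jacobian is triangular with unit diagonal. The inverse function theorem completes the proof. ∎

**Proof of Lemma 6.** The derivative is a nonzero rational function, so it is nonzero at some point $\theta$ of the open set in Lemma 5. For small $t\neq0$, the models at $\theta$ and $\theta+t\delta$ are the required pair.

Now take finite hidden state spaces at least as large as those in Lemma 5. The map from the product of simplices to $\theta$ is polynomial, and its image has interior. By Sard's theorem, its differential is surjective at some point, and hence outside a proper algebraic subset. The numerator of the derivative, composed with this map, is also a nonzero polynomial.

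Thus almost every model is an interior point at which the map is a submersion and the derivative is nonzero. At such a point, nearby interior models attain $\theta+t\delta$ for all small $t$. They have the same inputs and, for small $t\ne0$, a different query. Interior models are positive, because every constant response function has positive probability. ∎

**Proof of Lemma 7.** Fix an input arm $\alpha$. We show by induction on $|\mathbf T|$ that, for reachable $\mathbf T$ and all $\mathbf s$, $q^\alpha_{\mathbf T}(\mathbf s)$ is a polynomial in coordinates of covered cells. The case $\mathbf T=\mathbf S$ is the claim, since polynomial representations are unique by Lemma 5.

The empty set gives $1$. If $\mathbf T$ has several districts, each is reachable and smaller, and we use (1).

Otherwise $\mathbf T$ is intrinsic. Let $J$ be the domain of $\tau^\alpha(\mathbf T,\mathbf s)$, and put
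$$\mathbf O=\{W\in\mathbf T:s_W=r_J(W)\}.$$
Suppose $W\in\mathbf T$ has a child in $\mathcal G^\alpha_{\mathbf T}$. The two vertices lie in the same district of $\mathcal G_{\mathbf S}$. By (L1) the state $s_W$ is used in $J$, and by (L2) some state of $W$ is unused. Hence $W\notin\mathbf O$. So all vertices of $\mathbf O$ are childless in $\mathcal G^\alpha_{\mathbf T}$, and changing $\mathbf s_{\mathbf O}$ does not change $J$.

Apply (5) at each vertex of $\mathbf O$. This writes $q^\alpha_{\mathbf T}(\mathbf s)$ as a signed sum of terms $q^\alpha_{\mathbf T\setminus\mathbf O'}(\mathbf s')$, where $\mathbf O'\subseteq\mathbf O$ and $\mathbf s'$ agrees with $\mathbf s$ outside $\mathbf O$. If $\mathbf O'=\emptyset$, the cell is connected, reduced and covered, so the term is a permitted coordinate. Otherwise $\mathbf T\setminus\mathbf O'$ is reachable and smaller, and the induction hypothesis applies. ∎

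**Proof of Lemma 8.** Let $\sigma=\tau(\mathbf D,\mathbf x^*)$ be uncovered, with $\mathbf D\in\mathcal D(\mathcal G_{\mathbf Y^\dagger})$ and $\mathbf x^*$ admissible. For each $V\in\mathbf Y^*$, order $\mathfrak X_V$ so that $x^*_V$ is not least. Put $\mathbf y^*=\mathbf x^*_{\mathbf Y}$. Let $F_{\mathbf y}$ be the polynomial for $p(E_{\mathbf y})$, so that $\psi_{\mathbf y}=F_{\mathbf y}/\sum_{\mathbf y'}F_{\mathbf y'}$.

*Step 1: $\theta_\sigma$ occurs in $F_{\mathbf y^*}$.* The domain of $\tau(\mathbf Y^*,\mathbf x^*)$ uses no state of $V$ other than $x_V^*$, so this cell is reduced. Every vertex of $\mathbf Y^*\setminus(\mathbf Y\cup\mathbf C)$ has a child in $\mathbf Y^*$. Hence the cells in (4) have distinct domains, all of size $|\mathbf Y^*|$. By Lemma 4, no other cell in the sum for $\mathbf y^*$ has $\tau(\mathbf Y^*,\mathbf x^*)$ in its expansion. Therefore the monomial
$$\prod_{\mathbf D'\in\mathcal D(\mathcal G_{\mathbf Y^*})}\theta_{\tau(\mathbf D',\mathbf x^*)}\tag{7}$$
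has coefficient $1$ in $F_{\mathbf y^*}$. If $\mathbf C=\emptyset$, then $\psi_{\mathbf y^*}=F_{\mathbf y^*}$ and we are done.

*Step 2: cancellation would split the events.* Suppose, for a contradiction, that all partial derivatives of all $\psi_{\mathbf y}$ in uncovered coordinates vanish. Then each ratio $F_{\mathbf y}/F_{\mathbf y^*}=\psi_{\mathbf y}/\psi_{\mathbf y^*}$ is free of $\theta_\sigma$. So $F_{\mathbf y}P=F_{\mathbf y^*}Q$ for polynomials $P\neq0$ and $Q$ free of $\theta_\sigma$.

Let $H$ be an irreducible factor of $F_{\mathbf y^*}$ that involves $\theta_\sigma$. It cannot divide $P$, so $F_{\mathbf y}=HG_{\mathbf y}$ for every $\mathbf y$. Since $F_{\mathbf y}$ has degree at most one in each coordinate, $H$ and $G_{\mathbf y}$ share no coordinate. Consequently every product of a monomial of $H$ and a monomial of $G_{\mathbf y}$ occurs in $F_{\mathbf y}$.

Let $\mathbf T\subseteq\mathbf Y^*$ be the union of the supports of the coordinates in $H$. Coordinates in one monomial of $F_{\mathbf y}$ have disjoint supports. So the coordinates of each $G_{\mathbf y}$ have supports disjoint from $\mathbf T$. Applying this to (7) shows that $\mathbf T$ is a union of districts of $\mathcal G_{\mathbf Y^*}$. It contains $\mathbf D$.

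Substitute $\mathbb 1_\tau$ for each $\theta_\tau$ in $F_{\mathbf y}=HG_{\mathbf y}$. This gives
$$\mathbb 1_{E_{\mathbf y}}=h(\mathbf R_{\mathbf T})\,g_{\mathbf y}(\mathbf R_{\mathbf V\setminus\mathbf T}),$$
with $h$ independent of $\mathbf y$. Hence, for values $\rho,\rho'$ of $\mathbf R$,
$$\rho\in E_{\mathbf y},\ \rho'\in E_{\mathbf y'}\quad\Longrightarrow\quad(\rho'_{\mathbf T},\rho_{\mathbf V\setminus\mathbf T})\in E_{\mathbf y}.\tag{8}$$

*Step 3: no such split exists.* For admissible $\mathbf x$, choose a value $\rho^{\mathbf x}$ of $\mathbf R$ in which, for each $V\in\mathbf Y^*$, $V(\mathbf z)=x_V$ holds exactly when $\mathbf z=\mathbf x_{\operatorname{pa}(V)}$. Then $\rho^{\mathbf x}\in E_{\mathbf x_{\mathbf Y}}$.

Take $U\in\mathbf Y^*\setminus\mathbf C$ and admissible $\mathbf x,\mathbf x'$ that differ exactly at $U$. Let $\rho$ equal $\rho^{\mathbf x'}$ on the side of the partition $(\mathbf T,\mathbf V\setminus\mathbf T)$ containing $U$, and $\rho^{\mathbf x}$ on the other side. By (8), $\rho\in E_{\mathbf x_{\mathbf Y}}$ if $U\in\mathbf T$, and $\rho\in E_{\mathbf x'_{\mathbf Y}}$ otherwise.

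Evaluate the variables under $\rho$ and the intervention $\mathbf a$. Non-descendants of $U$ in $\mathcal G_{\mathbf Y^*}$ take their common values in $\mathbf x$ and $\mathbf x'$, and $U$ takes the value $x'_U$. This rules out $U\in\mathbf T\cap\mathbf Y$.

Suppose $U$ has a child $V\in\mathbf Y^*$ on the other side. Then $V$ follows $\rho^{\mathbf x}$ but receives $x'_U$, so its value differs from $x_V=x'_V$. Whenever a vertex differs from both $\mathbf x$ and $\mathbf x'$, so does each of its children in $\mathbf Y^*\setminus\{U\}$. Following a directed path in $\mathcal G_{\mathbf Y^*}$ from $V$ to $\mathbf Y\cup\mathbf C$, we find that $\rho$ lies in neither $E_{\mathbf x_{\mathbf Y}}$ nor $E_{\mathbf x'_{\mathbf Y}}$. So $U$ has no such child.

Thus $\mathbf T$ avoids $\mathbf Y$, and every edge between $\mathbf T$ and $\mathbf Y^*\setminus\mathbf T$ is a directed edge out of $\mathbf C$. Hence $\mathbf T\cap\mathbf Y^\dagger=\emptyset$. This contradicts $\mathbf D\subseteq\mathbf T\cap\mathbf Y^\dagger$. ∎

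**Proof of Theorem 2.** Sufficiency is Lemma 3. For necessity, let $\mu_j$ be the expectation functional on $L_j$. By (1), $\mathbb E=\mu_1\otimes\dots\otimes\mu_m$. Every nonempty cell supported in $\Delta_j$ is connected. By Lemma 4, $\theta$ therefore lists the values of each $\mu_j$ on a basis of $L_j$, omitting only $\mu_j(1)=1$.

Suppose $f=\mathbb 1\{\mathbf Y(\mathbf a)=\mathbf y\}$ violates (3). We have
$$\bigotimes_jK_j=\bigcap_j\Big(K_j\otimes\bigotimes_{l\ne j}L_l\Big).$$
So there are an index $j$ and a linear functional $\delta$ on $L_j$, vanishing on $K_j$, such that $g=(\delta\otimes\mathrm{id})f\ne0$.

Since $\delta(1)=0$, replacing $\mu_j$ by $\mu_j+t\delta$ is a translation of $\theta$. Each input probability has the form $\prod_l\mu_l(k_l)$ with $k_l\in K_l$, so it is unchanged. The derivative of $\mathbb Ef$ in this direction is $F_g$, which is nonzero by Lemma 4. Lemma 6 now applies. ∎

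## C Proof of Theorem 3

**(a)** A fixable vertex stays fixable when other vertices are deleted. So $\mathbf D\in\mathcal I(\mathcal G^\alpha)$ can be tested by greedily deleting fixable vertices outside $\mathbf D$. By Theorem 1, an uncovered pair $(\mathbf D,\mathbf x)$ is then a certificate of non-identification that can be checked in polynomial time.

For hardness, take a formula in disjunctive normal form on $W_1,\dots,W_n$, with no contradictory term. Use the DAG with edges $A\to W_j\to Y$ and the query $p(Y(a))$. Supply $p(\{W_1,\dots,W_n\}(a))$. For each term, supply the arm that sets the variables of the term so as to satisfy it, and records all other variables.

All singletons are intrinsic, and the first input covers the cells of each $\{W_j\}$. The cells of $\{Y\}$ at $\mathbf w$ are covered exactly when $\mathbf w$ satisfies a term. So the query is identified if and only if the formula is a tautology, which is coNP-hard to decide.

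**(b)** On a fixed graph there are polynomially many assignments $\mathbf x$ and $\mathbf s$, which suffices for coverID. There are also polynomially many cells with at most one equation per vertex. By (4) and (5), all functions in (3) expand in reduced cells of this kind. So (3) is an integer linear system of polynomial size.

**(c)** The observed variables are $Z,M,W,A,Y$, with $A$ and $Y$ binary. The edges are $A\to Y$, $H_1\to Z,M$ and $H_2\to M,W,Y$.

In every model, $A$ is independent of the other primitives, and
$$Z\perp\!\!\!\perp(W,Y(0),Y(1)).\tag{9}$$
Conversely, every such law arises from a model: take $H_1=Z$ and $H_2=(W,Y(0),Y(1))$, and draw $M$ conditionally on them. Non-identification is therefore an existential sentence of polynomial size about two such laws. This proves membership in $\forall\mathbb R$.

*The source problem.* Real solvability of a system of integer quadratic equations is $\exists\mathbb R$-complete (Schaefer and Štefankovič, 2017). Write each unknown as a difference of positive unknowns, move negative terms across, and add $1$ to both sides. Introduce unknowns for intermediate sums, products and copies, building coefficients by doubling. We obtain an equivalent system in $t_0=1$ and $t_1,\dots,t_n>0$, with equations
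$$t_i=t_l,\qquad t_i+t_j=t_l,\qquad t_it_j=t_l .$$
Using copies, we may assume that the indices in each equation are distinct and that $j\ne0$.

*A bilinear encoding.* Give $W$ the states $0,\dots,n,\bar0,\dots,\bar n,*$. We form disjoint blocks in $\mathfrak X_Z\times\mathfrak X_W$, creating new states $z,z'$ of $Z$ for each item.

* Take a block $\{z\}\times I$ for $I=\{*,\bar0\}$ and for each $I=\{i,\bar i\}$.
* For each copy equation take $\{z\}\times\{i,\bar l\}$. For each sum take $\{z\}\times\{i,j,\bar l\}$.
* For each $i\ge1$ take $\{(z,0),(z',\bar i)\}$.
* For each product take the two blocks $\{(z,0),(z',\bar i)\}$ and $\{(z,j),(z',\bar l)\}$, with the same $z,z'$.

We claim that the system is solvable exactly when there are a strictly positive probability vector $\gamma$ and a real vector $\delta$ with
$$\sum_{(z,w)\in\text{block}}\gamma_z\delta_w=0\ \text{ for every block},\qquad\sum_w\delta_w\ne0.\tag{10}$$
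Given (10), the first group gives $\delta_{\bar i}=-\delta_i$ and $\sum_w\delta_w=\delta_0$, so we may scale to $\delta_0=1$. The second group gives the copies and sums. The third gives $\delta_i>0$. The last gives $\delta_i=\gamma_z/\gamma_{z'}$ and then $\delta_l=\delta_i\delta_j$.

Conversely, given a solution, put $\delta_i=t_i$, $\delta_{\bar i}=-t_i$ and $\delta_*=1$. Choose positive weights with $\gamma_z/\gamma_{z'}=t_i$ in each pair, and normalize. This proves the claim.

*The arms.* Number the blocks from $1$. Let $\beta(z,w)$ be the number of the block containing $(z,w)$, or $0$ if there is none. The states of $M$ are $0$ and the block numbers.

Supply the static arm $p(Z,M,W,Y(0))$. For each event $E$ below, supply the arm that records $Y$ and the variables in $E$, and sets $A=1$ exactly on $E$:
$$E=\{Z=z,M=m,W=w\}\ \text{ with }m\ne\beta(z,w),\qquad E=\{M=m\}\ \text{ with }m\ge1 .$$
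Given the static arm, the arm for $E$ is equivalent to the single number $p(E,Y(1)=1)$.

*Correctness.* Suppose two positive models agree on these inputs but not on $p(Y(1))$. Let $\gamma$ be their common law of $Z$. Let $d(z,m,w)$ and $\delta_w$ be their differences in $p(z,m,w,Y(1)=1)$ and $p(w,Y(1)=1)$. By (9), $\sum_md(z,m,w)=\gamma_z\delta_w$. The first family of arms then forces
$$d(z,m,w)=\mathbb 1\{m=\beta(z,w)\}\,\gamma_z\delta_w.\tag{11}$$
The second family gives the block equations, and $\sum_w\delta_w\neq0$ because the queries differ. So (10) holds.

Conversely, assume (10) and define $d$ by (11). In the first model let $Z\sim\gamma$, let all other primitives be uniform, and make all primitives independent. In the second, add $\varepsilon(y_1-\tfrac12)d(z,m,w)$ to the probability of $(Z,M,W,Y(0),Y(1))=(z,m,w,y_0,y_1)$.

For small $\varepsilon>0$, this is a positive law that satisfies (9) and has the same inputs. It changes $p(Y(1)=1)$ by $\varepsilon\sum_w\delta_w\ne0$. Hence the query is identified exactly when the system has no solution. ∎

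## D Examples

Both conditions of Definition 3 are needed in Theorem 1. All variables below are binary, and $p_1,p_2$ denote the two inputs.

**Condition (L1).** Take the graph $A\to Y\leftrightarrow W$. Two arms record $W$ and $Y$, under the rules $A:=W$ and $A:=1-W$. Both satisfy (L2). Each arm's graph contains $W\to Y$ and $W\leftrightarrow Y$, so $\{Y\}$ is not intrinsic and coverID fails. Yet
$$p(Y(1)=y)=p_1(W{=}1,y)+p_2(W{=}0,y),$$
which spanID finds.

**Condition (L2).** Take the edges $W\to U_0$, $W\to U_1\to X$ and $X\leftrightarrow U_0\leftrightarrow W\leftrightarrow U_1$. Two arms record everything. The first sets the edge $W\to U_1$ to $1$, and the second sets the edge $W\to U_0$ to $0$. Both satisfy (L1), and $\{U_0,X\}$ is intrinsic in neither. However, (1) gives
$$p_1(W{=}0,u_0,u_1,x)+p_2(W{=}1,u_0,u_1,x)=p(U_0(0){=}u_0,X(u_1){=}x)\,p(U_1(1){=}u_1).$$
Normalizing over $(u_0,x)$ identifies $p(\{U_0,X\}(w{=}0,u_1))$, although coverID fails.
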